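# Sharp Order Barriers for the Kernel Approximation of Koopman Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear part of a principal Koopman eigenfunction can be approximated by minimum-norm collocation in a reproducing kernel Hilbert space (RKHS). For the Gaussian kernel, the published error estimate gives every algebraic order at every hyperbolic equilibrium. We show that the best order that can be guaranteed is $1/4$.

We consider unregularized collocation on a cube in dimension $d\ge2$, a real nonzero eigenvalue, and a nonlinear part in the RKHS. The vector field is a quotient of entire functions of Gaussian growth whose denominator is at least one on $\mathbb R^d$. The error is then always $o(\rho^{1/4})$ in the fill distance $\rho$, and no prescribed faster rate holds, even among nonresonant saddles. For spectral densities that decay like $e^{-|\xi|^\beta}$ with $\beta>1$, and vector fields of matching growth, the sharp order is $(\beta-1)/(2\beta)$. No translation-invariant kernel with a continuous positive spectral density guarantees an order above $1/2$.

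We also analyze Gaussian collocation on $n\times n$ grids for the resonant polynomial system on which the method was first tested. The worst-case error has exact order $n^{-4}$. The error for the benchmark eigenfunction is $O(n^{-3})$ and is bounded below by a power of $n$.

## 1 Introduction

Principal eigenfunctions of the Koopman operator are coordinates in which a nonlinear system evolves linearly, and their level sets describe invariant manifolds and regions of attraction [1, 2]. Building on a decomposition from [3], Lee, Hamzi, Hou, Owhadi, Santin and Vaidya [4] compute them by kernel collocation of a first-order partial differential equation (PDE). They state a stability inequality for this PDE at every hyperbolic equilibrium. From it they deduce convergence of order at least $m-d/2$ when the vector field is $C^m$ and the RKHS embeds in $W_2^{m+1}$. The estimate has since been used to construct Lyapunov functions at stable equilibria [5]. All four experiments in [4] concern saddles of smooth systems and use Gaussian kernels, so that $m$ can be arbitrarily large.

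The residual of kernel collocation is well understood [6], and Gaussian approximation in the RKHS converges faster than exponentially [7, 8, 9]. Passing from the residual to the error requires stability, which is a hypothesis in general frameworks such as [10]. For stable equilibria, uniqueness of eigenfunctions is studied in [11], and error bounds for Taylor approximations are given in [12]. At a saddle the PDE has small divisors, and resonant spectra are dense. To our knowledge, no sharp order is available in that setting.

In this paper we determine how far an estimate of the type in [4] can go without a small divisor condition. We work with vector fields in a growth class that contains all four systems of [4] and, as in [4], with a solution in the RKHS. For the Gaussian kernel the error is always $o(\rho^{1/4})$ (Theorem 1). For every prescribed faster rate there is a nonresonant saddle at which that rate fails (Theorem 2). In particular, the stability inequality of [4] does not follow from hyperbolicity. The same two theorems give the sharp order for a scale of kernels and the general barrier $1/2$. The slow examples have exceptional spectra, since a Diophantine condition restores superexponential convergence (Proposition 1). However, algebraic convergence already occurs in the first example of [4], where we find the exact worst-case order (Theorem 3).

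The upper bound replaces stability by a maximum principle on a large ball. With the Gaussian kernel, collocation at spacing $1/n$ enforces the PDE up to distance $R\asymp\sqrt n$. Functions in the unit ball of the RKHS are $O(R^{-1/2})$ on some sphere of about that radius, which gives the exponent $1/4$. The lower bound uses eigenfunctions that are concentrated on an infinite tube and do not decay along it.

Several of our tools are known. Extrapolation of entire functions is studied in [13], and algebraic growth of the norms of Gaussian interpolants of monomials in [14]. Passing from rational to irrational parameters by Baire's theorem is a standard device in dynamics [15]. The test functions of Section 5 are analogues of fast decreasing polynomials [16].

Section 2 fixes the class of systems, and Section 3 describes the method and proves three approximation lemmas. Section 4 contains the upper and lower error estimates. Section 5 treats the example.

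## 2 Preliminaries on Principal Eigenfunctions

### 2.1 The Equation for the Nonlinear Part

Let $\dot x=f(x)$ be a system on $\mathbb R^d$, $d\ge2$, with $f(0)=0$. Put $E=f'(0)$ and $G(x)=f(x)-Ex$. Throughout, $\lambda\neq0$ is a real eigenvalue of $E$ with real left eigenvector $w$, and
$$Du=f\cdot\nabla u-\lambda u .$$
The function $\phi=w^\top x+h$ is a principal eigenfunction if
$$Dh=-w^\top G,\qquad h(0)=0,\qquad \nabla h(0)=0. \tag{1}$$
If the eigenvalues of $E$ are rationally independent, comparison of Taylor coefficients shows that (1) has at most one solution that is analytic near the origin.

### 2.2 Admissible Vector Fields

**Definition 1.** For $\kappa>1$, the class $\mathcal A_\kappa$ consists of the vector fields $f=P/Q$ such that $P:\mathbb C^d\to\mathbb C^d$ and $Q:\mathbb C^d\to\mathbb C$ are entire and real on $\mathbb R^d$, and, for some $C$,
$$Q\ge1\ \text{ on }\mathbb R^d,\qquad |P(z)|+|Q(z)|\le Ce^{C|z|^\kappa}\ \text{ on }\mathbb C^d .$$

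Polynomial vector fields belong to every $\mathcal A_\kappa$. The four systems in [4, Section 5] belong to $\mathcal A_2$.

## 3 RKHS Framework

### 3.1 Kernels

We consider kernels
$$K(x,y)=\int_{\mathbb R^d} e^{i\xi\cdot(x-y)}\mu(\xi)\,d\xi ,$$
where $\mu$ is even, continuous and positive, and $\int(1+|\xi|^2)\mu<\infty$. The real RKHS $\mathcal H$ has squared norm $\|u\|_K^2$ proportional to $\int|\hat u|^2/\mu$. For $1<\beta<\infty$ we put $\kappa=\beta/(\beta-1)$ and introduce the conditions
$$(U_\beta)\quad \mu(\xi)\le Ce^{-c|\xi|^\beta},\qquad\qquad (L_\beta)\quad \mu(\xi)\ge ce^{-C|\xi|^\beta}.$$
For $\beta=\infty$ we put $\kappa=1$, and $(L_\infty)$ imposes no further condition. Gaussian kernels satisfy $(U_2)$ and $(L_2)$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the discretization.

Under $(U_\beta)$, the space $\mathcal H$ embeds in every $W_2^s(\mathbb R^d)$. By Fourier inversion and the inequalities of Cauchy–Schwarz and Young, its elements are entire and satisfy
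$$|u(z)|+|\nabla u(z)|\le C\|u\|_K\,e^{C|\operatorname{Im}z|^\kappa}. \tag{2}$$

The *spectrum* of a function is the support of its Fourier transform. We write $\mathcal B$ for the real Schwartz functions with compact spectrum, so that $\mathcal B(\mathbb R^d)\subset\mathcal H$. We fix $\omega\in\mathcal B(\mathbb R)$ with $\omega(0)=1$, dilated so that
$$|\omega(z)|\ge\tfrac12\quad(|z|\le1),\qquad |\omega(z)|\le \frac{C}{1+|z|}\quad(|\operatorname{Im}z|\le1). \tag{3}$$

### 3.2 Collocation

Let $\Omega$ be a closed cube, which need not contain the origin. For $Z\subset\Omega$, let $\rho=\sup_{x\in\Omega}\operatorname{dist}(x,Z)$ be the fill distance. For finite $Z$, the method of [4] without regularization computes
$$h_Z^*=\operatorname{argmin}\big\{\|u\|_K:\ u(0)=0,\ \nabla u(0)=0,\ Du=-w^\top G\text{ on }Z\big\}. \tag{4}$$
The PDE constraint at the origin is redundant. The other constraints are linearly independent, because $\lambda\ne0$ and $\mathcal B$ interpolates arbitrary values and gradients on finite sets. Hence $h_Z^*$ exists, and the Gram matrix formula shows that it depends continuously on the values of $f$ on $Z$.

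Define
$$V_Z=\{u\in\mathcal H:\ u(0)=0,\ \nabla u(0)=0,\ Du|_Z=0\},\qquad \mathcal E_p(Z)=\sup_{u\in V_Z,\ \|u\|_K\le1}\|u\|_{L_p(\Omega)} .$$
If $h\in\mathcal H$, then $h-h_Z^*$ is the orthogonal projection of $h$ onto $V_Z$. Thus $\mathcal E_p(Z)$ is the worst-case error over all right-hand sides whose solution has unit norm. The proof in [4, Section 4] is an estimate of this quantity.

**Definition 2.** A sequence of sets $Z_n\subset\Omega$ is *regular* if its fill distances are at most $C/n$ and distinct points of $Z_n\cup\{0\}$ are at least $c/n$ apart.

For a regular sequence, $\rho\asymp1/n$. Uniform grids of $n^d$ points in $[-1,1]^d$ are regular.

### 3.3 Approximation Lemmas

We use two inequalities for polynomials $p$ of total degree at most $k$, where $k\ge1$:
$$\|p\|_{L_\infty(\Omega)}\le C^k\sup_Z|p|\quad\text{if }k\rho\le c_0,\qquad\quad |p(z)|\le \big(C(1+|z|)\big)^k\|p\|_{L_\infty(\Omega)}\quad(z\in\mathbb C^d). \tag{5}$$
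Here $c_0,C$ depend only on the cube. The first is due to Madych and Nelson [7, Lemma 1]. The second is Bernstein's growth inequality, which follows by expansion in products of Chebyshev polynomials.

**Lemma 1 (Extrapolation).** *Fix $A,\kappa\ge1$. Let $k$ be a sufficiently large integer, let $r=k^{1/\kappa}$, and let $Z\subset\Omega$ be a possibly infinite set with $k\rho\le c_0$. If $g$ is entire, $|g(z)|\le Ae^{A|z|^\kappa}$, and $|g|\le(A/r)^k$ on $Z$, then*
$$|g(z)|\le\big(C(1+|z|)/r\big)^k\qquad(z\in\mathbb C^d,\ |z|\le r/2).$$

*Proof.* Let $p$ be the Taylor polynomial of $g$ at the origin of degree $k-1$. Cauchy's estimates on complex lines give $|g-p|\le2Ae^{Ak}(|z|/r)^k$ for $|z|\le r/2$. Hence $|p|\le(C/r)^k$ on $Z$. Now apply both inequalities in (5). ∎

**Lemma 2 (Correction).** *Let $(Z_n)$ be regular and $n$ large. Any real values and gradients of size at most one on $Z_n\cup\{0\}$ are attained by some $v\in\mathcal B(\mathbb R^d)$ with spectrum in a fixed ball and*
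$$|v(x)|+|\nabla v(x)|\le n^{Cn}(1+|x|)^{-d}.$$

*Proof.* Put $Y=Z_n\cup\{0\}$, and let $\Omega_0\supset\Omega\cup\{0\}$ be a cube of diameter $\Delta$. For odd $m$, let $T_m$ be the Chebyshev polynomial and put
$$\ell(x)=\big(T_m(s)/(ms)\big)^{2d},\qquad s=|x|/\Delta .$$
This is a polynomial in $x$ with $\ell(0)=1$, and $0\le\ell\le\min(1,(ms)^{-2d})$ for $s\le1$. By separation, the off-diagonal row sums of the matrix $(\ell(y-y'))_{y,y'\in Y}$ are at most $C(n/m)^{2d}$. Choose $m\asymp n$ so that they are at most $1/2$. Inverting the matrix gives polynomials $\ell_y$ of degree at most $2dm$ with $\ell_y(y')=\delta_{yy'}$ and $|\ell_y|\le Cn^d$ on $\Omega_0$.

Let $B(x)=\prod_i\omega(x_i/n)^{4dm+d+1}$, which has spectrum in a fixed ball. Put $v=B\sum_y\ell_y^2A_y$, where the affine function $A_y$ is chosen to give the prescribed value and gradient at $y$. By (3) and (5), its coefficients are at most $C^n$. The same inequalities give $|v(z)|\le n^{Cn}(1+|z|)^{-d}$ for $|\operatorname{Im}z|\le1$. Cauchy's estimate bounds the gradient. ∎

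**Lemma 3 (Flat cut-offs).** *Fix $1<\beta\le\infty$ and $A,L\ge1$. For large integers $m$ and $r=m^{1/\kappa}$, there is $\theta\in\mathcal B(\mathbb R)$ such that:*

1. *$|\theta-1|+|\theta'|\le(C/r)^m$ on $[-L,L]$;*
2. *$|\theta(t)|\le C$ and $|\theta'(t)|\le Cr^{-1}(1+|t|/r)^{-2}$ on $\mathbb R$;*
3. *if $\beta<\infty$, then $\int|\hat\theta|^2e^{2A|\xi|^\beta}d\xi\le Cr$; if $\beta=\infty$, then $\|\theta\|_{L_2}^2\le Cr$ and the spectrum of $\theta$ lies in a fixed interval.*

*Proof.* **Step 1: A mollifier.** Let $\beta<\infty$. By [17, Chapter IV, §8], there is a nonzero entire function with
$$|\gamma(z)|\le C\exp\big(-c|\operatorname{Re}z|^\kappa+C|\operatorname{Im}z|^\kappa\big).$$
Replacing it by a multiple of $\gamma(z)\overline{\gamma(\bar z)}$, we may assume that $\gamma\ge0$ on $\mathbb R$ and $\int\gamma=1$. A shift of contour gives $|\hat\gamma(\xi)|\le Ce^{-c|\xi|^\beta}$. After a dilation, $|\hat\gamma(\xi)|\le Ce^{-A|\xi|^\beta}$.

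For $\beta=\infty$, take $\gamma(z)=c_m\omega(z/m)^{2m}$ with $\int\gamma=1$. Its spectrum lies in a fixed interval. Also $c_m\le C$, since $\omega(t/m)\ge1-C/m$ on $[0,1]$.

In both cases there is $C_1\ge2$, independent of $m$, with
$$|\gamma(z)|\le\big(C_1r/|\operatorname{Re}z|\big)^m\qquad(|\operatorname{Im}z|\le r\le|\operatorname{Re}z|). \tag{6}$$

**Step 2: Construction.** Fix $\tau\in C_c^\infty(-2,2)$ with $0\le\tau\le1$ and $\tau=1$ on $[-1,1]$. For a constant $M\ge C_1$ to be chosen, put $\theta_0=\gamma*\tau(\cdot/(Mr))$. By (6), for $|z|\le r$ and large $m$,
$$|\theta_0(z)-1|\le\int_{|t|\ge Mr}|\gamma(z-t)|\,dt\le(C_2/M)^m .$$
Let $B(z)=\omega(z/r)^{m+2}$, and let $p$ be the Taylor polynomial of $(\theta_0-1)/B$ of degree $m-1$. Cauchy's estimates and (3) give $|p(z)|\le2^{m+2}(C_2/M)^m(1+|z|/r)^m$. Hence
$$|p(z)B(z)|\le(C_3/M)^m(1+|z|/r)^{-2}\qquad(|\operatorname{Im}z|\le r). \tag{7}$$
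The constants $C_2,C_3$ do not depend on $M$. Take $M\ge\max(C_2,C_3)$ and $\theta=\theta_0-pB$.

**Step 3: Verification.** The function $\theta-1$ vanishes to order $m$ at zero and is bounded by $2$ on $|z|\le r$. The Schwarz lemma and Cauchy's estimate give property 1.

On $\mathbb R$ we have $0\le\theta_0\le1$ and $|\theta_0'|\le C/r$. For $|t|\ge4Mr$, (6) gives
$$|\theta_0'(t)|\le C(2C_1r/|t|)^m\le C2^{-m}(r/t)^2 .$$
Since $2^{-m}\le1/r$, property 2 follows from these bounds and from (7), using Cauchy's estimate on discs of radius $r$.

Property 3 holds for $\theta_0$ by Plancherel's theorem and the choice of $\gamma$. The spectrum of $pB$ lies in $|\xi|\le C_4m/r$, with $C_4$ independent of $M$. Together with (7), this settles the case $\beta=\infty$. For $\beta<\infty$ we have $(m/r)^\beta=m$, so the weighted integral for $pB$ is at most $Cr(C_3/M)^{2m}e^{2AC_4^\beta m}$. This is at most $Cr$ if $M$ is large.

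Finally, multiply $\hat\theta$ by a wide, even, smooth cut-off with values in $[0,1]$. This puts $\theta$ in $\mathcal B$, does not increase $|\hat\theta|$, and changes $\theta$ arbitrarily little in the Schwartz topology. ∎

## 4 Error Estimates

### 4.1 Upper Bounds

**Theorem 1 (An order valid for every spectrum).** *Let $1<\beta<\infty$, let $K$ satisfy $(U_\beta)$, and let $f\in\mathcal A_\kappa$. For sufficiently small $\rho$,*
$$\mathcal E_\infty(Z)\le C\rho^{1/(2\kappa)} .$$
*The constant depends on the system only through $|\lambda|$ and the constant in Definition 1. If (1) has a solution $h\in\mathcal H$, then*
$$\|h-h_Z^*\|_{L_\infty(\Omega)}=o\big(\rho^{1/(2\kappa)}\big)\qquad(\rho\to0).$$

*Proof.* Let $u\in V_Z$ with $\|u\|_K\le1$. Put $k=\lfloor c_0/\rho\rfloor$ and $r=k^{1/\kappa}$.

**Step 1: The residual on a large ball.** The function $Q\,Du=P\cdot\nabla u-\lambda Qu$ is entire and vanishes on $Z$. By (2), Lemma 1 applies to it. Since $Q\ge1$, there is a fixed $\delta>0$ such that
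$$|Du(x)|\le2^{-k}\qquad(x\in\mathbb R^d,\ |x|\le R:=\delta r).$$

**Step 2: A sphere on which $u$ is small.** Fix an integer $s>d/2$. Sobolev's inequality bounds $|u(x)|$ by a constant times the $W_2^s$ norm of $u$ on the open ball of radius $1/2$ about $x$. Such balls are disjoint when their centers lie on different spheres $|x|=j$ with $j\in\mathbb N$. Therefore
$$\sum_{j\ge1}\max_{|x|=j}|u(x)|^2\le C\|u\|_{W_2^s(\mathbb R^d)}^2\le C .$$
For some integer $j\in[R/2,R]$ we thus have $|u|\le CR^{-1/2}$ on $|x|=j$.

**Step 3: The maximum principle.** If $|u|$ attains its maximum over $|x|\le j$ at an interior point, then $\nabla u=0$ there, so $|\lambda u|=|Du|\le2^{-k}$ at that point. The ball contains $\Omega$ for small $\rho$. Hence
$$\|u\|_{L_\infty(\Omega)}\le\max\big(CR^{-1/2},\,2^{-k}/|\lambda|\big)\le C\rho^{1/(2\kappa)} .$$

**Step 4: A fixed solution.** The errors $u_Z=h-h_Z^*$ are bounded in $\mathcal H$ and tend to zero on $\Omega$ as $\rho\to0$. Each weak limit is entire and vanishes on $\Omega$, so it is zero. Consequently $\|u_Z\|_K^2=\langle u_Z,h\rangle_K\to0$. The claim follows from $\|u_Z\|_{L_\infty(\Omega)}\le\mathcal E_\infty(Z)\|u_Z\|_K$. ∎

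For almost every Jacobian, a much better estimate holds.

**Proposition 1.** *In the setting of Theorem 1, suppose that $E$ is diagonalizable over $\mathbb C$ and that, for some $\nu$, its eigenvalues satisfy*
$$\Big|\sum_ij_i\lambda_i-\lambda_l\Big|\ge c|j|^{-\nu}\qquad(j\in\mathbb N_0^d,\ |j|\ge2,\ 1\le l\le d).$$
*Then $\mathcal E_\infty(Z)\le\rho^{c/\rho}$ for sufficiently small $\rho$.*

*Proof.* Under this condition, Siegel's theorem [18] gives holomorphic coordinates $\zeta$ near the origin in which $\dot\zeta_i=\lambda_i\zeta_i$. Thus $D\zeta^j=(\sum_ij_i\lambda_i-\lambda)\zeta^j$. Take $u,k,r$ as in the previous proof. By Lemma 1, $|Du|\le(C/r)^k$ on a fixed polydisc in these coordinates, chosen so that $|Q|\ge1/2$ there.

The function $u$ has no terms of degree at most one. Dividing Taylor coefficients gives $|u|\le(C/r)^k$ on a smaller polydisc, and hence on a real cube $\Omega'$. Apply Lemma 1 to $u$, with $\Omega'$ as both the cube and the set of points. This gives $|u|\le(C/r)^k$ on $\Omega$. ∎

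### 4.2 Lower Bounds

**Theorem 2 (Sharpness at nonresonant saddles).** *Let $1<\beta\le\infty$ and let $K$ satisfy $(L_\beta)$. Let $(Z_n)$ be regular, and let $\varepsilon_n>0$ tend to zero. There is a vector field $f$ with the following properties.*

1. *It belongs to $\mathcal A_\kappa$ if $\beta<\infty$, and to $\mathcal A_{\kappa'}$ for every $\kappa'>1$ if $\beta=\infty$.*
2. *Its only equilibrium is the origin, a saddle with real, rationally independent eigenvalues.*
3. *For $\lambda=1$ and $w=e_2$, problem (1) has a unique analytic solution $h$, and $h\in\mathcal H$.*
4. *For infinitely many $n$,*
$$\|h-h_{Z_n}^*\|_{L_1(\Omega)}\ge\varepsilon_n\,n^{-1/(2\kappa)} .$$

*The statement remains true if (4) is replaced by any prescribed method whose output in $L_1(\Omega)$ depends continuously on $E$ and on the values of $f$ on $Z_n$.*

*Proof.* **Step 1: A function concentrated on a tube.** Define
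$$\chi=e^{-|\cdot|}*\omega^2,\qquad S(t)=\int_0^t\big((1+|\cdot|)^{-3/2}*\omega^2\big)(s)\,ds,\qquad \varphi(x)=S(x_1)\prod_{i=2}^d\chi(x_i).$$
Then $\chi\in\mathcal B$ is positive and $|\chi'|\le\chi$, so $\chi(t)\ge ce^{-|t|}$. Also $S'(t)\asymp(1+|t|)^{-3/2}$. Both $S$ and $\chi$ are bounded and have compact spectrum, so they are entire of exponential type.

**Step 2: A family of systems.** If $\beta<\infty$, put $W(\xi)=e^{A|\xi|^\beta}$ with $A\ge1$ so large that $1/\mu\le CW$. If $\beta=\infty$, put $W=1/\mu+\exp(e^{|\xi|})$. Let $X_0$ consist of the $h\in\mathcal B(\mathbb R^d)$ with $h(0)=0$ and $\nabla h(0)=0$. Let $X\subset\mathcal H$ be its closure in the norm
$$\|h\|_X=\|W^{1/2}\hat h\|_{L_2}+\sup_{x\in\mathbb R^d}\Big((1+|x_1|)^{3/2}|\partial_1h|+|\partial_2h|\Big).$$
Elements of $X$ have the growth in (2), with any exponent $\kappa'>1$ when $\beta=\infty$.

Fix positive $\lambda_3,\dots,\lambda_d$ such that $1,\lambda_3,\dots,\lambda_d$ are rationally independent. For $\alpha\in[1,2]$ and $h\in X$, set
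$$\Phi_h=(\varphi,\ x_2+h,\ x_3,\dots,x_d),\qquad \Lambda_\alpha=\operatorname{diag}(-\alpha,1,\lambda_3,\dots,\lambda_d).$$
By Step 1, there is $\delta_0\in(0,1)$ such that, whenever $\|h\|_X\le\delta_0$,
$$\det\Phi_h'=\partial_1\varphi\,(1+\partial_2h)-\partial_2\varphi\,\partial_1h\ \ge\ \tfrac12\partial_1\varphi\ \ge\ c\prod_ie^{-|x_i|}\qquad\text{on }\mathbb R^d .$$
On the complete metric space $\mathcal M=[1,2]\times\{\|h\|_X\le\delta_0\}$ we can therefore define
$$f_{\alpha,h}=(\Phi_h')^{-1}\Lambda_\alpha\Phi_h .$$

Property 1 holds with $Q=C\det\Phi_h'\prod_i\cosh x_i$. The map $\Phi_h$ vanishes only at the origin, because $S$ is strictly increasing and $|\partial_2h|<1$. Since $\Phi_h'(0)$ is diagonal, $E=\Lambda_\alpha$. The functions $\varphi$ and $x_2+h$ are eigenfunctions with eigenvalues $-\alpha$ and $1$. Thus properties 2 and 3 hold for all but countably many $\alpha$.

**Step 3: Perturbations that the data do not detect.** Fix a rational $\alpha=i/j$ with $i,j\in\mathbb N$, and fix $h\in X_0$ with $\|h\|_X<\delta_0$. Constants in this step may depend on both. The function
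$$\psi=\varphi^{\,j}(x_2+h)^{i+1}$$
satisfies $D\psi=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$, and it has compact spectrum. It decays rapidly in $(x_2,\dots,x_d)$, uniformly in $x_1$, as do all its derivatives. Moreover, $|\partial_1\psi|\le C(1+|x_1|)^{-3/2}$.

Take $\theta=\theta(x_1)$ from Lemma 3, with $\Omega\subset[-L,L]^d$ and $m=M_0n$. Then $r\asymp n^{1/\kappa}$. If the integer $M_0$ is large enough, property 1 of Lemma 3 and Lemma 2 give $v\in\mathcal B$ with spectrum in a fixed ball such that
$$\nabla v=\nabla\theta\ \text{ on }Z_n,\qquad |v|+|\nabla v|\le n^{-n}(1+|x|)^{-d}.$$
Put
$$u_n=n^{-1/(2\kappa)}\,\psi\,(\theta-v)\in X_0 .$$
Since $D(\psi g)=\psi\,f_{\alpha,h}\cdot\nabla g$ for every smooth $g$, we have $Du_n=0$ on $Z_n$. Since $\theta-v\to1$ uniformly on $\Omega$,
$$\|u_n\|_{L_1(\Omega)}\ge c\,n^{-1/(2\kappa)} . \tag{8}$$

We claim that $\|u_n\|_X\le C$. The product $\psi v$ has spectrum in a fixed ball, so the bounds on $v$ give $\|\psi v\|_X\to0$. Property 2 of Lemma 3 gives $(1+|t|)^{3/2}|\theta'(t)|\le Cr^{1/2}$. Hence the supremum in $\|\psi\theta\|_X$ is at most $Cr^{1/2}$.

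For the Fourier term, let $\beta<\infty$ and write $\theta=\sum_{l\ge0}\vartheta_l$, where $\hat\vartheta_l$ is the restriction of $\hat\theta$ to $l\le|\xi|<l+1$. The spectrum of $\psi\vartheta_l$ lies in $|\xi|\le l+C$, and
$$\|\psi\vartheta_l\|_{L_2(\mathbb R^d)}\le C\|\vartheta_l\|_{L_2(\mathbb R)}\le Cr^{1/2}e^{-Al^\beta}.$$
Therefore
$$\|W^{1/2}\widehat{\psi\theta}\|_{L_2}\le Cr^{1/2}\sum_{l\ge0}e^{A(l+C)^\beta/2-Al^\beta}\le Cr^{1/2}.$$
For $\beta=\infty$ the same bound holds because $\psi\theta$ has spectrum in a fixed ball. This proves the claim.

For small fixed $\delta>0$ and large $n$, the pair $(\alpha,h+\delta u_n)$ thus lies in $\mathcal M$. The identity $Du_n=0$ on $Z_n$ says that $\Phi'_{h+\delta u_n}f_{\alpha,h}=\Lambda_\alpha\Phi_{h+\delta u_n}$ there. Hence
$$f_{\alpha,h+\delta u_n}=f_{\alpha,h}\qquad\text{on }Z_n .$$
The two systems also have the same $E$, so the method returns the same function for both. By (8), its error for one of them is at least $\tfrac12c\delta n^{-1/(2\kappa)}$.

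**Step 4: Passage to a nonresonant system.** The $L_1$ error $e_n(\alpha,h)$ is continuous on $\mathcal M$. Hence the sets
$$\mathcal U_N=\big\{(\alpha,h)\in\mathcal M:\ e_n(\alpha,h)>\varepsilon_nn^{-1/(2\kappa)}\text{ for some }n\ge N\big\}$$
are open. They are also dense. Indeed, the pairs in Step 3 are dense, $\delta$ can be arbitrarily small, and $c\delta/2>\varepsilon_n$ for large $n$. Each condition $\alpha\ne\alpha_0$ defines an open dense set as well. By Baire's theorem, some pair belongs to every $\mathcal U_N$ and avoids the countably many values of $\alpha$ excluded in Step 2.

The only property of the method used in the proof is its continuous dependence on the data. ∎

**Remark 1.** Under $(U_\beta)$ and $(L_\beta)$, the two theorems match in every $L_p(\Omega)$, including the little-$o$. The sharp order is $(\beta-1)/(2\beta)$, which is $1/4$ for Gaussian kernels. The case $\beta=\infty$ excludes orders above $1/2$ for every kernel of Section 3.1, and orders arbitrarily close to $1/2$ occur as $\beta\to\infty$. Matérn kernels satisfy $(L_\beta)$ for every $\beta>1$, so they guarantee no positive order over analytic nonresonant saddles.

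**Remark 2.** For the single resonant system $f_{1,0}$, Step 3 gives $\mathcal E_1(Z_n)\ge cn^{-1/(2\kappa)}$ for all large $n$. Thus the first bound of Theorem 1 is attained.

## 5 Example: A Polynomial Saddle

We now consider the system of [4, Section 5.1]. Write $z=(x,y)$ and
$$a=x-y^2,\qquad b=y-a^2 .$$
The map $(x,y)\mapsto(a,b)$ is a polynomial automorphism of $\mathbb C^2$, and the system is
$$\dot a=-a,\qquad \dot b=3b .$$
We take $\lambda=-1$, $w=e_1$, $\Omega=[-1,1]^2$ and $K(z,z')=\exp(-|z-z'|^2/(2\sigma^2))$. The benchmark eigenfunction is $a$, whose nonlinear part $h=-y^2$ is not in $\mathcal H$. The experiment in [4] uses $\sigma=2$ and $3600$ points.

The saddle is resonant, with first integral
$$I=a^3b=y^{10}(1-x/y^2)^5-y^7(1-x/y^2)^3 . \tag{9}$$
Since $D(a^ib^j)=(1-i+3j)a^ib^j$, the entire solutions of $D\psi=0$ are the functions $aF(I)$ with $F$ entire.

**Theorem 3.** *Let $\sigma>0$, let $1\le p\le\infty$, and let $(Z_n)$ be regular, for instance the uniform $n\times n$ grids. For all large $n$,*
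$$c\,n^{-4}\le\mathcal E_p(Z_n)\le C\,n^{-4},\qquad\qquad n^{-C}\le\|h-h_{Z_n}^*\|_{L_p(\Omega)}\le C\,n^{-3}.$$

*Proof.* Put $R=\sqrt n$. We use the description in [19] of $\mathcal H$ as the space of entire functions, real on $\mathbb R^2$, with finite norm
$$\|u\|_K^2=(\pi\sigma^2)^{-2}\int_{\mathbb C^2}|u(z)|^2e^{-2|\operatorname{Im}z|^2/\sigma^2}\,dV(z). \tag{10}$$
By (9), uniformly for complex $x=O(R)$ and $|y|\ge R^{3/5}/4$,
$$a=-y^2(1+o(1)),\qquad I=y^{10}(1+o(1)),\qquad \partial_yI=10y^9(1+o(1)). \tag{11}$$

**Step 1: Replacing an entire function by an element of $\mathcal H$.** Let $m=M_0n$ for a large fixed integer $M_0$, and define $M$ by $MR=2\sigma\sqrt m$. For an entire function $\psi$ that is real on $\mathbb R^2$, let $N(\psi)^2$ be the integral (10) restricted to $|z|\le MR$. We claim that some $u\in\mathcal H$ has the same values and gradients as $\psi$ on $Z_n\cup\{0\}$ and satisfies
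$$\|u\|_K\le2N(\psi),\qquad \|u-\psi\|_{L_\infty(\Omega)}\le e^{-n}N(\psi). \tag{12}$$

Put $\Psi=e^{(x^2+y^2)/(2\sigma^2)}\psi$, so that the integrand becomes $|\Psi|^2e^{-|z|^2/\sigma^2}$. The homogeneous parts of $\Psi$ are orthogonal on every centered ball. For a part of degree $j$, the mean of $|z|^2/\sigma^2$ under the normalized integrand is $j+2$. If $j\le m$, Markov's inequality puts at least half of its mass in $|z|\le MR$. Let $\Psi_m$ be the Taylor polynomial of degree $m$. Then $u_0=e^{-(x^2+y^2)/(2\sigma^2)}\Psi_m$ has norm at most $\sqrt2N(\psi)$.

Orthogonality and the mean value inequality give $|\Psi-\Psi_m|\le Ce^{2m}N(\psi)$ on $|z|\le\sigma\sqrt m$. By the Schwarz lemma, $|\psi-u_0|\le(C/\sqrt m)^mN(\psi)$ on $|z|\le3$, with $C$ independent of $M_0$. For large $M_0$, Lemma 2 corrects the values and gradients of $u_0$ by a function of norm at most $n^{-n}N(\psi)$. This proves (12).

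**Step 2: Two eigenfunctions with small $N$.** Put $\zeta=\sqrt{I/n^3}$. On $|z|\le MR$ we have $|\zeta|\le2M^5n$. Write $\operatorname{sinc}s=\sin s/s$. For a small fixed $\varepsilon>0$, define the even entire function
$$g(\zeta)=\operatorname{sinc}(\varepsilon\zeta)^3\prod_{1\le j\le\varepsilon n(2M^5)^{8/5}}\operatorname{sinc}(\zeta/\ell_j),\qquad \ell_j=\frac ne\Big(\frac j{\varepsilon n}\Big)^{5/8}.$$
We have $\sum_j1/\ell_j\le C\varepsilon$ and $|\operatorname{sinc}s|\le e^{|\operatorname{Im}s|}\min(1,1/|s|)$. Counting the $j$ with $\ell_j\le|\zeta|/e$ gives, for $|\zeta|\le2M^5n$,
$$|g(\zeta)|\le C_\varepsilon(1+|\zeta|)^{-3}\exp\Big(C\varepsilon|\operatorname{Im}\zeta|-\varepsilon n(|\zeta|/n)^{8/5}\Big), \tag{13}$$
where $C$ does not depend on $\varepsilon$.

Let $|z|\le MR$ and $\eta=|\operatorname{Im}z|$. If $|y|\le R^{3/5}$, then $|a|\le CR^{6/5}$ and $|\zeta|\le C$.

Suppose instead that $|y|\ge R^{3/5}$, and put $Y=|y|^4/R^3$. By (11), $\zeta$ has a holomorphic branch $y^5R^{-3}(1+o(1))$ that is real at real points. Cauchy's estimates bound its gradient by $CY$. It follows that
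$$|\operatorname{Im}\zeta|\le CY\eta .$$
For $\eta\le|y|/2$ this is obtained by integrating along the segment from $\operatorname{Re}z$ to $z$. For larger $\eta$ it follows from $|\zeta|\le CY|y|$. Also $n(|\zeta|/n)^{8/5}\asymp Y^2$. The exponent in (13) is therefore at most
$$\varepsilon(CY\eta-cY^2)\le C\varepsilon\eta^2 .$$

Choose $\varepsilon$ so that this is at most $\eta^2/(2\sigma^2)$. In both cases,
$$|a|(1+|\zeta|^2)|g(\zeta)|\le CR^{6/5}\big(1+|y|/R^{3/5}\big)^{-3}e^{\eta^2/(2\sigma^2)} .$$
Integrating, we find that the entire eigenfunctions $\psi_0=ag(\zeta)$ and $\psi_1=a\zeta^2g(\zeta)$ satisfy
$$N(\psi_0)^2+N(\psi_1)^2\le CR^{12/5}\cdot R^{3/5}\cdot R=Cn^2 .$$

By (13), the functions $g$ are locally bounded uniformly in $n$, and $g(0)=1$. Hence $n^3\psi_1\to aI$ uniformly on $\Omega$. Step 1 applied to $\psi_1$ gives $u\in V_{Z_n}$ with $\|u\|_K\le Cn$ and $\|u\|_{L_1(\Omega)}\ge cn^{-3}$. Thus $\mathcal E_p(Z_n)\ge cn^{-4}$.

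Since $N(x)\le Cn$, Step 1 applied to $\psi_0-x$ gives a competitor in (4) of norm at most $Cn$. Therefore
$$\|h_{Z_n}^*\|_K\le Cn . \tag{14}$$

**Step 3: Every collocation solution is close to an eigenfunction.** Let $\iota\in\{0,1\}$ and $v=\iota x+v_0$, where
$$\|v_0\|_K\le Cn,\qquad v_0(0)=0,\qquad \nabla v_0(0)=0,\qquad Dv|_{Z_n}=0 .$$
This covers $v=nu$ for unit vectors $u\in V_{Z_n}$. By (14), it also covers $v=x+h_{Z_n}^*$.

Apply Lemma 1 to $Dv/n$, with $\kappa=2$ and $k\asymp n$. It gives $|Dv|\le(C/\sqrt k)^k$ on each fixed complex ball. Expand $v$ in powers of $a,b$ and write $v=aF_0(I)+\tilde v$, where $\tilde v$ collects the monomials with $1-i+3j\ne0$. These divisors have modulus at least one. By Cauchy's estimates, $|\tilde v|\le(C/\sqrt k)^k$ on each fixed complex ball.

We replace $F_0$ by a function whose growth is controlled. Put $J(y)=I(0,y)=y^{10}-y^7$ and
$$(\Pi v)(t)=-\frac1{2\pi i}\oint_{|y|=2+2|t|^{1/10}}\frac{y^7\,v(0,y)}{J(y)-t}\,dy .$$
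On and outside this contour, $|J(y)-t|\ge|y|^{10}/2$. Hence $F=\Pi v$ is entire, and (2) gives
$$|F(t)|\le Cn\,e^{C|t|^{1/5}} . \tag{15}$$
We have $\Pi(aF_0(I))=F_0$. Indeed, $a(0,y)=-y^2$, the quotient $(F_0(J)-F_0(t))/(J-t)$ is entire in $y$, and the integral of $y^9/(J-t)$ is $2\pi i$. Consequently
$$v-aF(I)=\tilde v-a\,(\Pi\tilde v)(I),$$
which is at most $(C/\sqrt k)^k$ in modulus on $\Omega$. By (15) and $\deg I=10$, it is at most $Cne^{C|z|^2}$ everywhere. A second application of Lemma 1 gives a fixed $\delta>0$ such that
$$|v-aF(I)|\le e^{-cn}\qquad(|z|\le2\delta R). \tag{16}$$
Differentiating in $x$ at the origin shows that $F(0)=\iota+O(e^{-cn})$.

**Step 4: The function $F$ varies on the scale $n^3$.** Put $F_n(s)=F(n^3s)$. The $L_2$ norm of $v$ on $[-\delta R,\delta R]^2$ is at most $Cn$, and by (16) so is that of $aF(I)$. Restrict the integral to $R^{3/5}\le y\le\delta R$ and substitute $t=I(x,y)$ for each fixed $x$. By (11), $a^2\,dy\asymp t^{-1/2}dt$. Since $R\cdot n^{3/2}=n^2$, the further substitution $t=n^3s$ yields
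$$\int_4^{cn^2}|F_n(s)|^2s^{-1/2}\,ds\le C . \tag{17}$$

Consider the even entire function
$$\Gamma(\xi)=\frac1{1+\xi^2}\int_4^{5+\xi^2}F_n(s)\,ds ,$$
and let $\ell=c'n$ with $c'$ small. By (17) and the Cauchy–Schwarz inequality, $|\Gamma|\le C$ on $[-\ell,\ell]$. By (15), $|\Gamma|\le e^{A\ell}$ on $|\xi|=\ell$ for a constant $A$.

Since $2\sin\vartheta+\cos2\vartheta\ge1$ on $[0,\pi]$, the function
$$\Gamma(\xi)\exp\big(A(2i\xi-\xi^2/\ell)\big)$$
is bounded by $C$ on the boundary of the upper half-disc of radius $\ell$. The maximum principle and evenness give $|\Gamma(\xi)|\le Ce^{3A|\xi|}$ for $|\xi|\le\ell$. Thus the primitives of the $F_n$ are bounded on each compact subset of $\mathbb C$, uniformly in $n$ and $v$. By Cauchy's estimate, so are the $F_n$.

**Step 5: The remaining bounds.** By (16), on $\Omega$,
$$v-\iota a=a\big(F_n(I/n^3)-F_n(0)\big)+O(e^{-cn})=O(n^{-3}). \tag{18}$$
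For $v=nu$, this gives $\mathcal E_\infty(Z_n)\le Cn^{-4}$. For $v=x+h_{Z_n}^*$, the left-hand side is $h_{Z_n}^*-h$, and we obtain the upper bound $Cn^{-3}$.

In the second case, we claim that there is an integer $q$ with
$$\liminf_{n\to\infty}\ \max_{1\le j\le q}|F_n^{(j)}(0)|>0 .$$
Otherwise, a diagonal argument and Montel's theorem would give a subsequence converging locally uniformly to the constant $1$. This contradicts (17), because $\int_4^\infty s^{-1/2}ds=\infty$.

The functions $aI,\dots,aI^q$ are linearly independent in $L_1(\Omega)$. Expanding (18) to order $q$ therefore gives
$$\|h-h_{Z_n}^*\|_{L_1(\Omega)}\ge cn^{-3q}-Cn^{-3(q+1)},$$
which completes the proof. ∎

**Remark 3.** By (16), the computed function is exponentially close to some exact eigenfunction. The algebraic rate measures how quickly the minimum-norm rule selects $a$ from the family $aF(I)$. In Theorem 2 there is no such ambiguity, since the analytic eigenfunction is unique.

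## 6 Conclusion

We have determined the order that unregularized kernel collocation guarantees for principal Koopman eigenfunctions when no small divisor condition is imposed. For admissible vector fields and solutions in the RKHS, it is $1/4$ for the Gaussian kernel and $(\beta-1)/(2\beta)$ for kernels satisfying $(U_\beta)$ and $(L_\beta)$. No other method that depends continuously on the same data guarantees more. On the first test system of [4], the Gaussian worst-case order is exactly $4$.

Two questions remain open. The vector fields in Theorem 2 are not polynomial, and we do not know the sharp order over polynomial fields. In Theorem 3, we do not know whether the order $3$ for the benchmark eigenfunction is exact.
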